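# Cluster-Cycling without Heterogeneity Bias: Signed Learning Rates and Splitting Methods of Quasi-Polynomial Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cluster-cycling federated learning, a single model is passed among clusters that train it in turn. Heterogeneous data bias this process, and the known remedies either store extra vectors or converge polynomially. We show that, for analytic losses, the bias can be removed by the learning rates alone. We construct a data-independent schedule of positive and negative rates that solves strongly convex problems to accuracy $\epsilon$ in $(\log\frac1\epsilon)^{O(\log\log\frac1\epsilon)}$ rounds. On nonconvex problems it has the $\epsilon^{-2}$ dependence of gradient descent, up to the same factor. In contrast, every schedule of nonnegative rates of the usual size needs $\Omega(\epsilon^{-1/4})$ rounds on one fixed strongly convex analytic problem. The main tool is a family of real splitting methods of order $p$ with $p^{O(\log p)}$ stages. The classical constructions of Suzuki and Yoshida use exponentially many.

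## I. Introduction

Federated learning trains a shared model on data that stay on many devices [1]. The FedCluster framework of Chen, Chen, Zhou and Kailkhura [2] divides the devices into $M$ clusters and lets the clusters update the model one after another in each learning round. This suits systems in which different devices are available at different times. It also needs very little state, since only the model passes from one cluster to the next.

The price is a bias. Each cluster pulls the model toward its own minimizer, so the model moves even when it starts at the global minimizer. The bound in [2] records this through the cluster-level heterogeneity $H_{\text{cluster}}$. Shrinking the learning rate reduces the bias, but the resulting convergence is polynomial even for strongly convex problems with exact gradients. Linear convergence is normally recovered by storing gradients or control variates [3], [4].

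In this paper we ask whether polynomial convergence is intrinsic to cycling without memory. For analytic losses, the answer depends on the sign of the learning rates.

### A. Our Contributions

We give a universal schedule of signed learning rates under which cluster-cycling follows the gradient flow of the global loss. The overhead for accuracy $\epsilon$ is $(\log\frac1\epsilon)^{O(\log\log\frac1\epsilon)}$, for every clustering and in every dimension (Theorem 2). On a fixed strongly convex problem, a budget of $T$ rounds gives error $\exp(-e^{c\sqrt{\log T}})$, which is smaller than every power of $1/T$.

We prove that the negative rates are needed. With nonnegative rates of the usual size, no choice of order, local gradient steps or proximal steps beats a polynomial rate, even if it is tuned to the instance (Theorem 3).

The schedule comes from an algebraic result (Theorem 1): any first-order method and its inverse can be composed into a method of order $p$ with $p^{O(\log p)}$ real stages of polynomial size. To our knowledge, all earlier general constructions have exponential length. The result also improves the precision dependence of product formulas for quantum simulation (Corollary 1).

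### B. Related Work

Cyclic participation was analyzed in [2], [5], [6], and sharp polynomial bounds for sequential federated learning were given in [7]. Momentum does not remove the effect of heterogeneity [8]. These algorithms are instances of incremental gradient and proximal methods [9]. The survey [10] collects their rates and notes that the lower bounds it reviews are algorithm-specific, usually for constant rates. Rajput, Lee and Papailiopoulos [11] improved the polynomial rate on quadratics by reversing the order in alternate epochs. They also obtained exponential convergence in dimension one with instance-dependent orders. Shaw and Whalley [12] studied shuffling as a splitting method, which is the viewpoint we adopt. Mangold et al. [13] reduce the bias by extrapolating between several runs.

For two clusters, Peaceman–Rachford splitting is unbiased with a single vector. Ryu [14] proved that frugal resolvent splittings of three monotone operators need a larger state. Shugart and Altschuler [15] used negative step sizes to make gradient descent-ascent converge.

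Splitting methods of arbitrary order are due to Suzuki [16] and Yoshida [17]; see [18], [19]. Each increase of the order by two multiplies their length by five or three. They would give an overhead of $\exp(O(\sqrt{\log(1/\epsilon)}))$ in our setting, as they do in quantum simulation [20]. Real splitting methods of order above two need negative coefficients [21], and Theorem 3 is a nonasymptotic relative of this fact. It is also known that composing a method of high order leaves few order conditions [19]. Our construction solves all conditions up to twice the order with quadratically many real stages. Its recursive error squaring is in the spirit of the Solovay–Kitaev algorithm [22], whose output depends on the target and on the dimension.

## II. FedCluster with Signed Learning Rates

Let $f_K$ be the loss of cluster $K$. We consider algorithms that obey the following constraint.

**Assumption 1 (Memory constraint).** In each learning round the clusters $1,\dots,M$ are visited in this order. The visited cluster receives the model and returns a new one, possibly unchanged. No other vector is kept between visits.

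A *gradient step* with rate $\eta\in\mathbb R$ maps $w$ to $w-\eta\nabla f_K(w)$. A *proximal step* with rate $\eta$ maps $w$ to the solution $y$ of $y=w-\eta\nabla f_K(y)$. We need a local map $\Phi_K(\eta)$ whose inverse is also local. Either of the following rules can be used.

- **Rule A (local gradient descent).** $\Phi_K(\eta)$ is the gradient flow of $f_K$ for time $\eta$, and its inverse is $\Phi_K(-\eta)$. They are computed by $E$ gradient steps with rate $\eta/E$ and $-\eta/E$, respectively.
- **Rule B (gradient and FedProx steps).** $\Phi_K(\eta)$ is one gradient step. Its inverse is the proximal step with rate $-\eta$, computed by $E$ iterations of $y\leftarrow w+\eta\nabla f_K(y)$ from $y=w$.

**Comparison:** When each cluster is one device, Rule A is Algorithm 1 of [2] with full local gradients and signed rates. When a cluster has several devices, they must average after every local step, so that the step uses $\nabla f_K$. This is the block-cyclic model of [5], and it uses up to $E$ exchanges within the cluster's time slot.

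## III. Convergence Analysis

### A. Problem Formulation and Algorithm

Given weights $q_K>0$ that sum to one, we solve

$$\min_{w\in\mathbb R^d}\ f(w)=\sum_{K=1}^M q_Kf_K(w).\tag{P}$$

Let $W_0$ be the initial model, and let $\Delta=f(W_0)-\inf f<\infty$.

**Assumption 2.** There are $L,G>0$ and $r\in(0,\infty]$ such that, for every $K$:

1. $\nabla f_K$ extends to a holomorphic $L$-Lipschitz map on $\{w\in\mathbb C^d:\|\mathrm{Im}\,w\|<r\}$.
2. $\|\nabla f_K(w)\|\le G$ for all real $w$ with $f(w)\le f(W_0)$.

We write $\Lambda=L+G/r$. Item 1 holds with $r=\infty$ for quadratics. It holds with $r=1/B$ for logistic regression with features of norm at most $B$. No $f_K$ is required to be convex.

The following theorem supplies the schedule.

**Theorem 1.** *For an integer $m\ge0$, let $p=2^{m+1}$. There are an integer $N\le 2^{m^2+5m}$, signs $\sigma_1,\dots,\sigma_N\in\{\pm1\}$ and reals $c_1,\dots,c_N$ with $|c_i|\le2^{12m}$ that have the following property. For every real unital associative algebra $\mathcal A$ and every formal series $S(h)=1+hX+O(h^2)$ in $\mathcal A[[h]]$,*

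$$S(c_1h)^{\sigma_1}\cdots S(c_Nh)^{\sigma_N}=e^{hX}+O(h^p).\tag{1}$$

The proof is constructive. We set $V=2^{m^2+17m}$, so that $\sum_i|c_i|\le V$.

> **Algorithm 1: FedCluster with signed learning rates**
>
> **Input:** $W_0$, $m$, $E$, $J$. Set $h=1/(8\Lambda V)$ and $w=W_0$.
>
> **For** blocks $j=1,\dots,J$:
>
> 1. **For** $i=1,\dots,N$:
>    - If $\sigma_i=+1$, run one round in which each cluster $K$ applies $\Phi_K(q_Kc_ih)$ to $w$.
>    - If $\sigma_i=-1$, let the clusters $K=M,\dots,1$ apply $\Phi_K(q_Kc_ih)^{-1}$ to $w$, one cluster per round.
> 2. Set $W_j=w$.

A block takes at most $MN$ rounds. If a round may also run in reverse order, it takes $N$ rounds, and the factor $M$ disappears from (2) and (3) below.

### B. Convergence Result

For a sufficiently large absolute constant $C$, define

$$\Gamma(x)=\exp\big(C(\log\log(16+x))^2\big).$$

**Theorem 2.** *Let Assumption 2 hold, and use either local rule. There are choices of $m,E,J$, depending only on the scalar parameters of the problem and on $\epsilon$, for which the following hold.*

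1. *For every $\epsilon>0$, some $W_j$ satisfies $\|\nabla f(W_j)\|\le\epsilon$ within*
$$T\le M\,\frac{\Lambda\Delta}{\epsilon^2}\,\Gamma\Big(\frac G\epsilon\Big)\ \text{ rounds}.\tag{2}$$
2. *Suppose that $\|\nabla f\|^2\ge2\mu(f-\inf f)$ for some $\mu>0$, as holds when $f$ is $\mu$-strongly convex. For $0<\epsilon\le\Delta$, the last iterate satisfies $f(W_J)-\inf f\le\epsilon$ after*
$$T\le M\,\frac\Lambda\mu\,\log\frac{2\Delta}\epsilon\ \Gamma\Big(\frac G{\sqrt{\mu\epsilon}}\Big)\ \text{ rounds}.\tag{3}$$

*Let $x$ be the argument of $\Gamma$ in either case. It suffices to take $E=O(M(1+x)\Gamma(x))$ under Rule A, and $E=O(\log(M(2+x)))$ under Rule B.*

Under Rule B, the total number of gradient evaluations in part 2 is therefore also quasi-polylogarithmic in $1/\epsilon$. Heterogeneity enters only through $G$. For quadratics we have $\Lambda=L$, so $G$ appears only inside $\Gamma$.

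### C. Lower Bound for Nonnegative Learning Rates

**Theorem 3.** *There are an absolute constant $c>0$ and a strongly convex instance of (P) with $M=d=3$, satisfying Assumption 2, for which the following holds. Consider any sequence of at most $3T$ cluster visits, in any order, where $T\ge1$. Suppose that each visit consists of finitely many gradient or proximal steps with rates in $[0,\frac12]$. Then the final model $w$ satisfies*

$$f(w)-\inf f\ge c\,T^{-4}.$$

The Hessians of the three losses lie between $0.8I$ and $1.2I$ on $\mathbb R^3$. On this instance nonnegative rates need $\Omega(\epsilon^{-1/4})$ rounds. By Theorem 2, rates in $[-\frac12,\frac12]$ need only $(\log\frac1\epsilon)^{O(\log\log\frac1\epsilon)}$ rounds.

## IV. Consequence for Product Formulas

Theorem 1 applies to any system whose parts can be run forward and backward. One example is quantum simulation.

**Corollary 1.** *Let $H_1,\dots,H_M$ be Hermitian matrices with $\sum_K\|H_K\|\le1$. Let $t\ge1$ and $\epsilon\in(0,1)$. There is a product of at most $Mt\,\Gamma(t/\epsilon)$ factors $e^{-\mathrm i aH_K}$, with real $a$, that is within $\epsilon$ of $e^{-\mathrm it\sum_KH_K}$ in operator norm. The indices and coefficients do not depend on the matrices.*

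With Suzuki's formulas, the corresponding factor is $\exp(O(\sqrt{\log(t/\epsilon)}))$ [20]. Logarithmic dependence is known for algorithms that use ancillas and linear combinations of unitaries [23]. Corollary 1 uses a single deterministic product.

## V. Conclusion

For analytic losses, signed learning rates remove the heterogeneity bias of cluster-cycling at a quasi-polylogarithmic cost, while nonnegative rates of the usual size pay a polynomial cost. The result concerns what is possible without memory and is not a practical proposal. Its constants are very large, it assumes exact gradients, and a server that stores one extra vector can run gradient descent directly. We have not shown that $p^{O(\log p)}$ stages are necessary. A polynomial bound in Theorem 1 would make the round complexity polylogarithmic.

## Appendix A: Supporting Lemmas

The first lemma shows that differences of real power sums can take prescribed values. It allows us to form linear combinations with real weights, although only products and inverses are available.

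**Lemma 1.** *Let $p\ge2$, and let $\alpha_p,\dots,\alpha_{2p-1}$ be reals with $|\alpha_k|\le2^p$. There are $a_i,b_i\in(0,2^{12})$, $1\le i\le2p$, such that*

$$\sum_{i=1}^{2p}(a_i^k-b_i^k)=\alpha_k\qquad(p\le k<2p).$$

*Proof.* Put $n=2p$, $R=2^{11}$ and $\beta_k=\alpha_kR^{-k}$. Let $P(z)=\prod_{i=1}^n(1-iz/n)$. Let $\tilde P$ be the truncation to degree at most $n$ of

$$P(z)\exp\Big(-\sum_{k=p}^{2p-1}\beta_kz^k/k\Big).$$

We have $\beta:=\sum_k|\beta_k|/k\le2^{-10p}$. The coefficients of $P$ have absolute sum at most $2^n$. Hence those of $\tilde P-P$ have absolute sum at most $2^n(e^\beta-1)\le2\cdot256^{-p}$.

Consider the monic real polynomials

$$Q(x)=x^nP(1/x)=\prod_{i=1}^n(x-i/n),\qquad \tilde Q(x)=x^n\tilde P(1/x).$$

Let $x_i=(i+\frac12)/n$ for $0\le i\le n$. Since $\max(1,x_i)^n<2$, we have $|\tilde Q(x_i)-Q(x_i)|\le4\cdot256^{-p}$. On the other hand,

$$|Q(x_i)|\overset{(i)}{\ge}\frac{i!\,(n-i)!}{(2n)^n}\overset{(ii)}{\ge}(4e)^{-n}\ge119^{-p}\overset{(iii)}{>}4\cdot256^{-p},$$

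where (i) uses $j-\frac12\ge j/2$ for $j\ge1$, (ii) uses $\binom ni\le2^n$ and $n!\ge(n/e)^n$, and (iii) uses $p\ge2$.

The values $Q(x_0),\dots,Q(x_n)$ alternate in sign, and therefore so do those of $\tilde Q$. Thus $\tilde Q$ has $n$ real roots $a_i'\in(0,2)$, and $\tilde P(z)=\prod_i(1-a_i'z)$. Comparing the coefficients of $z^k$ in $\log\tilde P-\log P$ gives

$$\sum_i\big((a_i')^k-(i/n)^k\big)=\beta_k\qquad(p\le k<2p).$$

Take $a_i=Ra_i'$ and $b_i=Ri/n$. ∎

The second lemma doubles the order. We compare one step of a method with two half steps. This gives a loop that is close to the identity, and scaled and conjugated copies of the loop cancel the error of the method.

**Lemma 2.** *Let $p\ge2$, and let $U(h)=e^{hX}+O(h^p)$ in $\mathcal A[[h]]$. There is a product of at most $14p^2$ factors $U(ch)^{\pm1}$, each with real $|c|\le2^{12}$, that equals $e^{hX}+O(h^{2p})$. The coefficients and signs depend only on $p$.*

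*Proof.* All identities are taken modulo $h^{2p}$. Let $\mathcal I$ be the space of series that are $O(h^p)$. For $x,y\in\mathcal I$,

$$(1+x)(1+y)=1+x+y,\qquad(1+x)^{-1}=1-x.\tag{4}$$

Write $U(h)=(1+\delta(h))e^{hX}$ with $\delta\in\mathcal I$. For $s\in\mathbb R$, define a linear map on $\mathcal I$ by

$$A_sx=e^{shX}xe^{-shX}=\sum_{l=0}^{p-1}\frac{s^lh^l}{l!}\,\mathrm{ad}_X^l\,x,$$

where $\mathrm{ad}_Xx=Xx-xX$. Then $A_sA_{s'}=A_{s+s'}$, and $A_s$ is a polynomial in $s$ of degree less than $p$. By (4),

$$U(sh)(1+x)U(sh)^{-1}=1+A_sx.\tag{5}$$

*Step 1: the loop.* Let $Z(h)=U(h/2)^2U(h)^{-1}$. By (4), we have $Z(h)=1+\lambda(h)$, where

$$\lambda(h)=\delta(h/2)+A_{1/2}\big[\delta(h/2)\big]-\delta(h)=:\sum_{k=p}^{2p-1}\lambda_kh^k.\tag{6}$$

*Step 2: the loop determines the error.* For $n\ge0$, let

$$D_n=\sum_{i=0}^{2^n-1}A_{i/2^n}\big[\delta(h/2^n)\big].$$

Replacing $h$ by $h/2^n$ in (6) turns $A_{1/2}$ into $A_{1/2^{n+1}}$. Hence

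$$D_{n+1}-D_n=\sum_{i=0}^{2^n-1}A_{i/2^n}\big[\lambda(h/2^n)\big].$$

Let $\delta_k$ be the coefficients of $\delta$. Every $D_n$ is a combination of the same finitely many elements $h^{k+l}\mathrm{ad}_X^l\delta_k$, with coefficients of modulus at most $2^{n(1-p)}$. Thus $D_n\to0$ in their span. Since $D_0=\delta$, telescoping gives

$$-\delta=\sum_{k=p}^{2p-1}\sum_{n\ge0}2^{-nk}\sum_{i=0}^{2^n-1}A_{i/2^n}\big[\lambda_kh^k\big].\tag{7}$$

*Step 3: interpolation.* Let $s_j=j/(p-1)$ for $0\le j<p$, and let $\pi_j$ be the Lagrange basis polynomials of these nodes. Then $A_s=\sum_j\pi_j(s)A_{s_j}$.

Suppose that $y\in[i,i+1]\subseteq[0,p-1]$ with $i$ an integer. Bounding each factor separately gives

$$\prod_{0\le l<p,\ l\ne j}|y-l|\le(i+1)!\,(p-1-i)!\le(p-1)!.$$

Therefore $|\pi_j|\le\binom{p-1}{j}\le2^{p-1}$ on $[0,1]$. Equation (7) becomes

$$-\delta=\sum_{j=0}^{p-1}A_{s_j}\Big[\sum_{k=p}^{2p-1}\alpha_{jk}\lambda_kh^k\Big],\qquad\alpha_{jk}=\sum_{n\ge0}2^{-nk}\sum_{i=0}^{2^n-1}\pi_j(i/2^n).\tag{8}$$

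The numbers $\alpha_{jk}$ do not depend on $U$. Since $k\ge2$, they satisfy $|\alpha_{jk}|\le2^p$.

*Step 4: the correction.* For each $j$, apply Lemma 1 to $(\alpha_{jk})_k$ to obtain $a_{ji}$ and $b_{ji}$. By (4),

$$Y_j(h):=\prod_{i=1}^{2p}Z(a_{ji}h)Z(b_{ji}h)^{-1}=1+\sum_{k=p}^{2p-1}\alpha_{jk}\lambda_kh^k.$$

By (4), (5) and (8),

$$\Big(\prod_{j=0}^{p-1}U(s_jh)\,Y_j(h)\,U(s_jh)^{-1}\Big)U(h)=(1-\delta)(1+\delta)e^{hX}=e^{hX}.$$

Each $Y_j$ consists of $12p$ factors of the required form. The total is $p(12p+2)+1\le14p^2$, and every scaling has modulus at most $2^{12}$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* We have $S(h)=e^{hX}+O(h^2)$. Apply Lemma 2 successively at the orders $2,4,\dots,2^m$. Rescaling or inverting a product of factors $S(ch)^{\pm1}$ gives another such product. The result satisfies (1) and has at most

$$\prod_{i=1}^m14\cdot4^i\le2^{m^2+5m}$$

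factors. Each coefficient is a product of $m$ numbers of modulus at most $2^{12}$. ∎

We will use the following choice of $m$. Given $x>0$, take the least $m\ge0$ with $V2^{-p}\le1/x$, that is,

$$2^{m+1}\ge m^2+17m+\log_2x.$$

Then $m\le\log_2\log(16+x)+O(1)$, and so

$$NV\le2^{2m^2+22m}=\exp\big(O((\log\log(16+x))^2)\big).\tag{9}$$

*Proof of Corollary 1.* Apply Theorem 1 to $S(h)=\prod_Ke^{-\mathrm ihH_K}$ and $X=-\mathrm i\sum_KH_K$. For complex $|h|\le1/V$, both the product in (1) and $e^{hX}$ have norm at most $e$. Their difference vanishes to order $p$ at zero. By the Schwarz lemma, its norm is at most $2e\,2^{-p}$ for $|h|\le1/(2V)$.

Use $\lceil2Vt\rceil\le3Vt$ equal real time steps. All factors are unitary, so the total error is at most $6eVt\,2^{-p}$. Now apply (9) with $x=6et/\epsilon$. The number of factors is at most $3MNVt$. ∎

## Appendix C: Proof of Theorem 2

Let $\varphi_s$ be the gradient flow of $f$. Fix $0<\zeta\le G$, and choose $m$ as in (9) with $x=16G/\zeta$. Put $E_0=32MNVG/\zeta$. Take $E=\lceil E_0\rceil$ under Rule A and $E=\lceil\log_8E_0\rceil$ under Rule B.

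We first show that a block started at $w$, with $f(w)\le f(W_0)$, ends at a point $w^+$ satisfying

$$\|w^+-\varphi_h(w)\|\le h\zeta.\tag{10}$$

*Order of the exact block.* Define

$$S(s)=\Phi_M(q_Ms)\circ\dots\circ\Phi_1(q_1s),\qquad\Psi(s)=S(c_Ns)^{\sigma_N}\circ\dots\circ S(c_1s)^{\sigma_1}.$$

To a smooth family of maps $\Theta(s)$ with $\Theta(0)=\mathrm{id}$, associate the formal Taylor series $[\Theta]$ of the operator $g\mapsto g\circ\Theta(s)$ on $C^\infty(\mathbb R^d)$. Then $[\Theta\circ\Theta']=[\Theta'][\Theta]$.

Let $Xg=-\langle\nabla f,\nabla g\rangle$. We have $[\varphi_s]=e^{sX}$ and, under either rule, $[S(s)]=1+sX+O(s^2)$. Apply Theorem 1 in the algebra of linear operators on $C^\infty(\mathbb R^d)$, and evaluate on the coordinate functions. This gives

$$\Psi(s)w-\varphi_s(w)=O(s^p).\tag{11}$$

*Size of its error.* Put $\rho=G/\Lambda$. The closed complex ball of radius $\rho$ about $w$ lies in the domain of Assumption 2. On this ball, $\|\nabla f_K\|\le G+L\rho\le2G$.

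Let $z$ be complex with $|z|\le2h=1/(4\Lambda V)$. Inside the ball, a local map of rate $q_Kc_iz$, or its inverse, moves a point by at most $2Gq_K|c_iz|$. These bounds sum to at most $\rho/2$ over the block. By induction over the visits, all the maps are defined and the trajectory stays within $\rho/2$ of $w$. For the inverse in Rule B, the fixed-point iteration maps the ball into itself and contracts by a factor at most $\frac14$.

Each local map is holomorphic, being a uniform limit of Picard or fixed-point iterates. Hence $\Psi(z)w$ is holomorphic for $|z|<2h$. In the same way, $\varphi_z(w)$ is holomorphic and stays within $\rho/2$ of $w$. Therefore

$$\|\Psi(h)w-\varphi_h(w)\|\overset{(i)}{\le}\rho\,2^{-p}=8GVh\,2^{-p}\overset{(ii)}{\le}h\zeta/2,$$

where (i) uses (11) and the Schwarz lemma, and (ii) uses the choice of $m$.

*Local errors.* Every rate in the block satisfies $|\eta|\le1/(8\Lambda)$. On $\mathbb R^d$, an exact local map or its inverse is $e^{2L|\eta|}$-Lipschitz. So any consecutive part of the exact block has Lipschitz constant at most $e^{1/4}<2$. Errors of at most $\tau=h\zeta/(4MN)$ per visit therefore move the trajectory by at most $h\zeta/2\le\rho/16$.

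It follows by induction that each visit starts within $\rho$ of $w$, where $\|\nabla f_K\|\le2G$. From such a point, Euler's method in Rule A has error at most $2GL\eta^2/E\le G/(\Lambda E)$. The iteration in Rule B has error at most $8^{-E}G/\Lambda$. Since $G/(\Lambda\tau)=E_0$, both errors are at most $\tau$. This closes the induction and proves (10).

*Descent.* Let $g=\|\nabla f(w)\|$. Along the flow,

$$e^{-Ls}g\le\|\nabla f(\varphi_s(w))\|\le e^{Ls}g.$$

Since $Lh\le\frac18$, we obtain $f(\varphi_h(w))\le f(w)-\frac34hg^2$. Hence

$$f(w^+)\overset{(i)}{\le}f(w)-\tfrac34hg^2+e^{1/8}hg\zeta+\tfrac1{16}h\zeta^2\overset{(ii)}{\le}f(w)-\tfrac12hg^2+2h\zeta^2,\tag{12}$$

where (i) uses (10) and $L$-smoothness, and (ii) uses $e^{1/8}g\zeta\le g^2/4+e^{1/4}\zeta^2$.

*Part 1.* Take $\zeta=\min(G,\epsilon/4)$. As long as $\|\nabla f(W_j)\|>\epsilon$, inequality (12) decreases $f$ by at least $h\epsilon^2/3$. In particular, the iterates remain in the initial sublevel set. Thus some $j\le3\Delta/(h\epsilon^2)$ has $\|\nabla f(W_j)\|\le\epsilon$. This takes at most $24MNV\Lambda\Delta/\epsilon^2$ rounds, and (9) gives (2).

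*Part 2.* Take $\zeta=\min(G,\sqrt{\mu\epsilon}/2)$, and put $\Delta_j=f(W_j)-\inf f$. Since $\Delta>0$, smoothness implies $\mu\le L$. By (12),

$$\Delta_{j+1}\le(1-\mu h)\Delta_j+\mu h\epsilon/2.$$

As $\epsilon\le\Delta$, induction shows that $\Delta_j\le\Delta$, so (12) applies at every block. It also shows that $\Delta_j\le e^{-\mu hj}\Delta+\epsilon/2$. Choose $J=\lceil(\mu h)^{-1}\log(2\Delta/\epsilon)\rceil$. Then (9) gives (3).

The stated bounds on $E$ follow from (9) and the definition of $E_0$. ∎

## Appendix D: Proof of Theorem 3

Write $w=(u,v)\in\mathbb R^2\times\mathbb R$. Let $g_1,g_2,g_3\in\mathbb R^2$ be unit vectors that sum to zero, and let $\psi(u)=1-e^{-\|u\|^2/2}$. Take $q_K=\frac13$, start at $(u_0,v_0)=(0,1)$, and set

$$f_K(u,v)=\tfrac12\|u\|^2+\tfrac12v^2+\langle g_K,u\rangle-\tfrac1{10}\psi(u)\sin v.$$

The Hessian of $\psi(u)\sin v$ has norm less than $2$ on $\mathbb R^3$, and its holomorphic extension is bounded on $\{\|\mathrm{Im}\,w\|<1\}$. Hence Assumption 2 holds and $f$ is $0.8$-strongly convex. Its minimizer is $0$. It suffices to show that the final model has norm $\Omega(T^{-2})$.

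*The recursions.* Number the steps $t=1,\dots,n$. Step $t$ has rate $\eta_t$ and cluster $K_t$. It evaluates the gradient at a point $(\hat u_t,\hat v_t)$, which is its starting point for a gradient step and its end point for a proximal step.

The last coordinate satisfies

$$v_t=\vartheta_tv_{t-1}+\tfrac1{10}(1-\vartheta_t)\psi(\hat u_t)\cos\hat v_t,\qquad\vartheta_t\in\{1-\eta_t,\ (1+\eta_t)^{-1}\}.$$

By induction $|v_t|\le1$, so $\cos\hat v_t\ge\frac12$. Also, $\vartheta_t\ge e^{-2\eta_t}$ and $1-\vartheta_t\ge2\eta_t/3$. Therefore

$$v_n\ge e^{-2\sum_t\eta_t}+\frac1{30}\sum_t\eta_t\,e^{-2\sum_{s>t}\eta_s}\psi(\hat u_t).\tag{13}$$

If $\sum_t\eta_t<10$, then $v_n\ge e^{-20}$ and we are done. Otherwise, restrict attention to the shortest final segment $t_0<t\le n$ whose rates sum to at least $10$. Their sum is at most $10.5$.

The $u$-gradient used in step $t$ is $a_t\hat u_t+g_{K_t}$, with a scalar $a_t\in[0.9,1.1]$. Thus

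$$u_t=\theta_tu_{t-1}-\frac{1-\theta_t}{a_t}\,g_{K_t},\qquad\theta_t\in\{1-a_t\eta_t,\ (1+a_t\eta_t)^{-1}\}.$$

Put $\omega_t=\prod_{s>t}\theta_s\in(0,1]$ and $x_t=\omega_tu_t$. Then

$$x_t=x_{t-1}-\ell_tg_{K_t},\qquad\ell_t=\frac{\omega_t-\omega_{t-1}}{a_t}\in[0,\eta_t].$$

We call $\ell_t$ the length of step $t$. Since $\omega_{t_0}\le\prod_{t>t_0}(1+0.9\eta_t)^{-1}\le\frac1{10}$, the segment has total length at least $0.9/1.1>\frac34$.

*Many evaluations are far from the origin.* Let $\nu=3T$ and $\rho=1/(48\nu)$. Call a step *far* if $\|\hat u_t\|>\rho$, and let $F$ be the total length of the far steps in the segment. Mark each index $t\in\{t_0,\dots,n\}$ with $\|x_t\|\le\rho$. A step with no marked endpoint is far. We may assume that $n$ is marked, since otherwise $\|u_n\|>\rho$ and we are done.

Cut the segment at the marked indices. There are three kinds of pieces.

1. In the piece before the first mark, all steps but the last are far. The last has length at most $\frac12$.
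2. Some pieces run between consecutive marks within a single visit. During a visit, $x_t$ moves monotonically along a line. These pieces therefore have total length at most $2\rho$ per visit.
3. Each remaining piece contains a change of visit, so there are at most $\nu$ of them. Let $\ell,\ell'$ be the lengths of its first and last steps. Let $F'$ be the total length of its other steps, all of which are far. Since $\langle g_K,g_{K'}\rangle\ge-\frac12$, we have $\|\ell g_K+\ell'g_{K'}\|\ge(\ell+\ell')/2$. Both ends of the piece are marked, so $(\ell+\ell')/2\le2\rho+F'$. The piece has length at most $4\rho+3F'$.

Adding these bounds gives $\frac34\le\frac12+6\nu\rho+3F$, so $F\ge\frac1{24}$. Every far step has $\psi(\hat u_t)\ge\rho^2/4$, and $\eta_t\ge\ell_t$. By (13),

$$v_n\ge\frac{e^{-21}}{30}\cdot\frac1{24}\cdot\frac{\rho^2}4=\Omega(T^{-2}).$$

Strong convexity now gives the claim. ∎

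## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] C. Chen, Z. Chen, Y. Zhou and B. Kailkhura, "FedCluster: Boosting the convergence of federated learning via cluster-cycling," arXiv:2009.10748, 2020.

[3] D. Blatt, A. O. Hero and H. Gauchman, "A convergent incremental gradient method with a constant step size," SIAM J. Optim., 2007.

[4] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[5] H. Eichner, T. Koren, H. B. McMahan, N. Srebro and K. Talwar, "Semi-cyclic stochastic gradient descent," ICML, 2019.

[6] Y. J. Cho et al., "On the convergence of federated averaging with cyclic client participation," arXiv:2302.03109, 2023.

[7] Y. Li and X. Lyu, "Sharp bounds for sequential federated learning on heterogeneous data," arXiv:2405.01142, 2024.

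[8] R. Zaccone, S. P. Karimireddy and C. Masone, "On the limits of momentum in decentralized and federated optimization," arXiv:2511.20168, 2025.

[9] D. P. Bertsekas, "Incremental proximal methods for large scale convex optimization," Math. Program., 2011.

[10] K. Emmanouilidis, "Random reshuffling: General analysis and improved rates," arXiv:2612.42798.

[11] S. Rajput, K. Lee and D. Papailiopoulos, "Permutation-based SGD: Is random optimal?," ICLR, 2022.

[12] L. Shaw and P. A. Whalley, "Randomised splitting methods and stochastic gradient descent," preprint, 2025.

[13] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov and E. Moulines, "Refined analysis of federated averaging and federated Richardson-Romberg," arXiv:2412.01389, 2024.

[14] E. K. Ryu, "Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting," Math. Program., 2020.

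[15] H. Shugart and J. M. Altschuler, "Negative stepsizes make gradient-descent-ascent converge," preprint, 2025.

[16] M. Suzuki, "Fractal decomposition of exponential operators with applications to many-body theories and Monte Carlo simulations," Phys. Lett. A, 1990.

[17] H. Yoshida, "Construction of higher order symplectic integrators," Phys. Lett. A, 1990.

[18] E. Hairer, C. Lubich and G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, 2006.

[19] S. Blanes, F. Casas and A. Murua, "Splitting methods for differential equations," Acta Numerica, 2024.

[20] D. W. Berry, G. Ahokas, R. Cleve and B. C. Sanders, "Efficient quantum algorithms for simulating sparse Hamiltonians," Commun. Math. Phys., 2007.

[21] Q. Sheng, "Solving linear partial differential equations by exponential splitting," IMA J. Numer. Anal., 1989.

[22] C. M. Dawson and M. A. Nielsen, "The Solovay–Kitaev algorithm," Quantum Inf. Comput., 2006.

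[23] D. W. Berry, A. M. Childs, R. Cleve, R. Kothari and R. D. Somma, "Simulating Hamiltonian dynamics with a truncated Taylor series," Phys. Rev. Lett., 2015.
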